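# A TRACE-CLASS SARD THEOREM FOR FRÉCHET SUBGRADIENTS WITH APPLICATIONS TO DIFFERENCE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

We prove a Sard theorem for nonsmooth functions on separable Hilbert spaces. If a proper lower semicontinuous function with bounded domain becomes convex after a quadratic form of trace class is added, then its linear perturbations outside a Haar null set have finitely many Fréchet stationary points. No other bounded nonnegative form has this property. The proof rests on an entropy estimate, which also gives a sharp dimension-free bound on the expected number of stationary points.

We then consider the minimization of $\varphi_1(x)-\varphi_2(Tx+w)$ over a closed convex set, with $\varphi_1$ lower semicontinuous and strongly convex and $\varphi_2$ convex and Lipschitzian. If $T$ is a Hilbert–Schmidt operator, then for $w$ outside a Haar null set the critical points are finite in number and stable, and the DC algorithm converges linearly from every starting point. For any other bounded $T$, such generic finiteness fails for suitable data, even for local minimizers.

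*Keywords:* Variational analysis; Fréchet subgradients; Sard–Smale theorem; Difference programming; Haar null sets; Trace-class and Hilbert–Schmidt operators; DC algorithm

*Mathematics Subject Classification 2020:* Primary: 49J52, 90C26; Secondary: 28C20, 47H05, 90C31

## 1 Introduction

We study the number and the stability of the points that satisfy first-order optimality conditions in nonsmooth, nonconvex problems with infinitely many variables. If a function $\varphi$ on a Banach space $X$ is finite at $\bar x$, its *Fréchet subdifferential* there is

$$\widehat\partial\varphi(\bar x):=\Big\{v\in X^*\,\Big|\,\liminf_{x\to\bar x}\frac{\varphi(x)-\varphi(\bar x)-\langle v,x-\bar x\rangle}{\|x-\bar x\|}\ge0\Big\}.\tag{1.1}$$

Mordukhovich, Nam and Yen [15] found an exact difference rule for (1.1) in arbitrary Banach spaces and derived from it necessary conditions in *difference programming*. Consider the problem

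$$\text{minimize }\ \varphi_1(x)-\varphi_2(Tx+w)\ \text{ subject to }\ x\in\Omega,\tag{1.2}$$

where $\varphi_1$ and $\Omega$ are convex, $\varphi_2$ is convex and continuous, $T\colon X\to Y$ is a bounded linear operator, and $w\in Y$ is a parameter. By [15, Proposition 4.1], each local solution satisfies

$$T^*\partial\varphi_2(T\bar x+w)\subset\partial\big(\varphi_1+\delta(\cdot;\Omega)\big)(\bar x).\tag{1.3}$$

A necessary condition is useful when it leaves few candidates. We therefore ask whether, for a typical parameter, only *finitely many* points satisfy (1.3).

For smooth problems such questions are answered by Smale's version [17] of Sard's theorem, which applies to $C^1$ Fredholm mappings of index zero. The Sard inequality on Wiener space of Üstünel and Zakai [19] also relies on continuous differentiability, along Cameron–Martin directions.

The nonsmooth results known to us concern finite-dimensional decision spaces. Drusvyatskiy, Ioffe and Lewis [6] treat semialgebraic problems, and Shannon [16] treats Lipschitzian equations with infinite-dimensional parameters. Fu, Pokorný and Rataj [8] show that the Clarke subdifferential of a difference of convex functions on $\mathbb R^n$ has a graph of locally finite $n$-dimensional Minkowski content. This gives locally finitely many stationary points for almost every linear perturbation.

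Our main goal is to answer the question for (1.2) in separable Hilbert spaces when $\Omega$ is closed, $\varphi_1$ is lower semicontinuous (l.s.c.) and strongly convex, and $\varphi_2$ is Lipschitzian. For this class, *finiteness holds for all data and for all $w$ outside a Haar null set (depending on the data) if and only if $T$ is a Hilbert–Schmidt operator*. In contrast to the smooth theory, compactness of $T$ is not enough. Moreover, the statement with Baire category in place of Haar null sets is false whenever $T$ has infinite rank.

In the Hilbert–Schmidt case we also obtain, for typical $w$, stability of the critical points, quadratic growth at all local minimizers, and linear convergence of the DC algorithm. Known rates for this algorithm rely on structure such as subanalyticity [12], and its worst-case rate is sublinear [9].

These results follow from a Sard theorem for l.s.c. functions with bounded domain that become convex after adding the covariance form of a Gaussian measure. It holds in separable reflexive spaces. In Hilbert spaces the admissible forms are those of *trace class*, and this restriction is necessary. The finiteness part extends, on bounded sets, to hypomonotone operators on any separable Banach space, with an explicit bound that does not involve the dimension.

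The main tool is a *change-of-variables inequality for Gaussian measures* that needs no differentiability. Minty's parametrization [14] turns stationary points into preimages under a formally nonexpansive mapping. Finite-dimensional truncation makes this mapping only approximately nonexpansive, and the volume of an image is unstable under such errors. Entropy after Gaussian smoothing is stable. That this entropy decreases under contractions of $\mathbb R^n$ is a theorem of Aishwarya and Li [1]. We use the exact size of the decrease, both to pass to infinite dimensions and to discard degenerate points.

Section 2 collects the preliminaries. Section 3 contains the Sard theorem and its converse. Section 4 treats difference programs, including those with operator constraints.

All spaces are real and $X$ is separable. We write $\mathbb B$ for the closed unit ball, $\delta(\cdot;\Omega)$ for the indicator function, $\partial$ and $N$ for the subdifferential and the normal cone of convex analysis, and $|\cdot|$ for the norm of $\mathbb R^n$ and $\ell_2$.

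## 2 Basic Definitions and Preliminaries

If $\psi$ is convex and $s$ is Fréchet differentiable, then $\widehat\partial(\psi+s)=\partial\psi+\nabla s$; see [15, Proposition 2.2]. We use this rule without comment.

Let $\gamma$ be the standard Gaussian product measure on $\mathbb R^{\mathbb N}$. Let $P_n$ be the projection onto the first $n$ coordinates, and put $Q_n:=I-P_n$. We call a sequence $(x_j^*)\subset X^*$ *Gaussian* if the Borel linear space $W$ of those $\xi$ for which

$$J\xi:=\sum_j\xi_jx_j^*$$

converges in norm satisfies $\gamma(W)=1$. The series then also converges in mean square [2]. Put $Sx:=(\langle x_j^*,x\rangle)_j$. Since $|Q_nSx|^2=\mathbb E\langle JQ_n\xi,x\rangle^2$, we have

$$\|Q_nS\|^2\le\mathbb E\|JQ_n\xi\|^2\to0.\tag{2.1}$$

Hence $\ell_2\subset W$, the operators $S\colon X\to\ell_2$ and $J\colon\ell_2\to X^*$ are compact, and $\langle Jh,x\rangle=\langle h,Sx\rangle$ for $h\in\ell_2$.

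The sequence is *total* if $S$ is injective. Every Gaussian sequence can be made total by interlacing it with a total sequence with summable norms. In a Hilbert space, a sequence is Gaussian exactly when $\sum\|x_j^*\|^2<\infty$. Thus every nonnegative trace-class operator $B$ satisfies $\langle Bx,x\rangle\le|Sx|^2$ for some total Gaussian sequence.

A subset of a separable Banach space is *Haar null* [3] if it lies in a universally measurable set all of whose translates are null for one Borel probability measure. Such sets form a $\sigma$-ideal and have dense complements. In $\mathbb R^n$ they are the Lebesgue null sets.

We use the following facts about Polish spaces [11]. Analytic sets are universally measurable. A mapping with Borel graph is Borel, and injective Borel images of Borel sets are Borel. If a Borel subset of $\mathbb R^{\mathbb N}\times P$ has projection $A_0\subset\mathbb R^{\mathbb N}$, then it has a Borel selection on a Borel set $A\subset A_0$ with $\gamma(A_0\setminus A)=0$.

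Write $H(\mu|\nu)$ for the relative entropy of probability measures; see [7]. It does not increase when the same Borel mapping or the same convolution is applied to both measures. It is jointly l.s.c. under weak convergence, and on $\mathbb R^{\mathbb N}$ it is the supremum of the relative entropies of the finite-dimensional marginals. Also, $H(\mu|\nu)\ge-\log\nu(E)$ whenever $\mu(E)=1$. For a random vector $U$ with density $p$, put $\operatorname{Ent}(U):=-\int p\log p$.

The first of two auxiliary results is taken from Vitale [20].

**Proposition 2.1 (exponential bound for Gaussian processes).** *If $(G_t)$ is an almost surely bounded centered Gaussian process with a countable index set, then*

$$\mathbb E\exp\sup_t\big(G_t-\tfrac12\mathbb EG_t^2\big)\le\exp\big(\mathbb E\sup_tG_t\big).$$

The second is a form of the identity of Guo, Shamai and Verdú [10]; cf. also [1].

**Proposition 2.2 (entropy interpolation).** *Let $a$ and $b$ be bounded Borel $\mathbb R^n$-valued functions of a random element $\xi$ of a Polish space. Let $Z,Z'$ be standard Gaussian vectors independent of $\xi$ and of each other. For $\sigma>0$ and $s\in[0,1]$ put*

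$$m_s:=(\sqrt{1-s}\,a,\sqrt s\,b),\qquad Y_s:=m_s(\xi)+\sigma(Z,Z').$$

*Let $\xi'$ be a conditionally independent copy of $\xi$ given $Y_s$, and denote the corresponding expectation by $\mathbb E_s$. Then*

$$\operatorname{Ent}(b+\sigma Z)-\operatorname{Ent}(a+\sigma Z)=\frac1{4\sigma^2}\int_0^1\mathbb E_s\big[|b(\xi)-b(\xi')|^2-|a(\xi)-a(\xi')|^2\big]\,ds.$$

**Proof.** The left side equals $\operatorname{Ent}(Y_1)-\operatorname{Ent}(Y_0)$. For $0<s<1$, the density $p_s$ of $Y_s$ satisfies $\partial_sp_s=-\operatorname{div}(p_sV)$ with $V(y):=\mathbb E[\partial_sm_s\mid Y_s=y]$. Two integrations by parts give

$$\frac d{ds}\operatorname{Ent}(Y_s)=\mathbb E\operatorname{div}V(Y_s).$$

Differentiating Bayes' formula for $V$, we obtain

$$\operatorname{div}V(y)=\frac1{\sigma^2}\operatorname{tr}\operatorname{Cov}(\partial_sm_s,m_s\mid Y_s=y)=\frac1{4\sigma^2}\mathbb E_s\big[\partial_s|m_s(\xi)-m_s(\xi')|^2\,\big|\,Y_s=y\big].$$

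The last derivative is the bracket in the statement. Since $a$ and $b$ are bounded, $p_s$ has Gaussian upper and lower bounds. These justify the operations above and give continuity of $\operatorname{Ent}(Y_s)$ on $[0,1]$. Integration in $s$ completes the proof. △

## 3 Sard Theorem for Fréchet Subgradients

Fix a Gaussian sequence in $X^*$. We begin with the change-of-variables inequality. Its first part will count the solutions, and its second part will exclude the degenerate ones.

**Lemma 3.1 (Gaussian change-of-variables inequality).** *Let $A\subset W$ and $x\colon A\to X$ be Borel, and assume that*

$$\Delta(\xi,\xi'):=2\langle J\xi-J\xi',x(\xi)-x(\xi')\rangle+|Sx(\xi)-Sx(\xi')|^2\ge0\quad\text{on }A\times A.$$

*Put $\eta(\xi):=\xi+Sx(\xi)$ and $\Lambda(\xi):=\langle J\xi,x(\xi)\rangle+\frac12|Sx(\xi)|^2$, and let $E\subset W$ be Borel.*

(i) *We have*

$$\int_{\eta^{-1}(E)}e^{-\Lambda}\,d\gamma\le\gamma(E).\tag{3.1}$$

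(ii) *Suppose also that $\Delta(\xi,\xi')\ge\frac12|Sx(\xi)-Sx(\xi')|^2$, and that $Sx(\xi)=k(\eta(\xi))$ for a Borel mapping $k\colon W\to\ell_2$. Put $R:=I-k$. If a unit vector $e\in\ell_2$ and $\varepsilon\in(0,\frac12)$ satisfy*

$$\limsup_{t\downarrow0}\frac{|R(\eta+te)-R(\eta)|}{t}<\varepsilon\quad\text{for all }\eta\in E,$$

*then the right side of (3.1) can be replaced by $\varepsilon^{1/128}\gamma(E)$.*

**Proof.** We may assume that $A=\eta^{-1}(E)$ and $\gamma(A)>0$. By Egorov's theorem and inner regularity, it suffices to treat the case where $A$ is compact in $\mathbb R^{\mathbb N}$, $x$ is bounded, and $\|JQ_n\xi\|\to0$ uniformly on $A$. Then $\Lambda$ is bounded. Put

$$c:=\int_Ae^{-\Lambda}d\gamma,\qquad\nu:=c^{-1}e^{-\Lambda}\mathbf 1_A\gamma.$$

Let $\xi$ have law $\nu$, and let $\mu$ be the law of $\eta(\xi)$. Note that $H(\nu|\gamma)=-\log c-\mathbb E\Lambda$.

Apply Proposition 2.2 with $a:=P_n\xi$ and $b:=P_n\eta(\xi)$. By (2.1) and the choice of $A$, we have, uniformly as $n\to\infty$,

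$$\tfrac12(|b|^2-|a|^2)\to\Lambda,\qquad|b(\xi)-b(\xi')|^2-|a(\xi)-a(\xi')|^2\to\Delta(\xi,\xi').\tag{3.2}$$

For a finite-dimensional random vector $U$, let $H_\sigma(U)$ be the relative entropy of the law of $U+\sigma Z$ with respect to the centered Gaussian law with covariance $(1+\sigma^2)I$. Then

$$H_\sigma(b)+\operatorname{Ent}(b+\sigma Z)-\operatorname{Ent}(a+\sigma Z)=H_\sigma(a)+\frac{\mathbb E(|b|^2-|a|^2)}{2(1+\sigma^2)}.$$

Moreover, $H_\sigma(a)\le H(\nu|\gamma)$ and $H_\sigma(P_m\eta)\le H_\sigma(b)$ for $m\le n$. Letting $n\to\infty$ and using (3.2), we get

$$H_\sigma(P_m\eta)+g_\sigma\le-\log c-\frac{\sigma^2}{1+\sigma^2}\mathbb E\Lambda,\quad\text{where}\quad g_\sigma:=\liminf_{n\to\infty}\frac1{4\sigma^2}\int_0^1\mathbb E_s\Delta\,ds\ge0.$$

Now let $\sigma\downarrow0$ and then $m\to\infty$. This yields

$$-\log\gamma(E)\le H(\mu|\gamma)\le-\log c-\liminf_{\sigma\downarrow0}g_\sigma.\tag{3.3}$$

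Thus (i) holds, and $\mu\ll\gamma$.

To prove (ii), we bound $g_\sigma$ from below by Le Cam's two-point argument. Since $\mu\ll\gamma$ and $e\in\ell_2$, the translates of $\mu$ by $te$ tend to $\mu$ in total variation as $t\to0$; see [2]. Restrict the minimum of the measures $\mu$ and $\mu(\cdot+te)$ to the set where

$$|R(\eta+te)-R(\eta)|\le\varepsilon t,\tag{3.4}$$

and call the result $\mu_t$. Both $\mu_t$ and its image under $\eta\mapsto\eta+te$ are dominated by $\mu$. There is $t_0>0$ such that $\mu_t$ has mass at least $\frac12$ for $0<t\le t_0$.

Take $\sigma\le\varepsilon t_0$, $s\in[0,1]$, and $t:=\sigma/\sqrt{s+\varepsilon^2}$. Given $\eta$, the vector $Y_s$ has a Gaussian density $p_\eta$ with covariance $\sigma^2I$ and mean $(\sqrt{1-s}\,P_nR(\eta),\sqrt s\,P_n\eta)$. Under (3.4), the means at $\eta$ and $\eta+te$ are at most $\sigma$ apart, so

$$\int\min\{p_\eta,p_{\eta+te}\}\,dy\ge\tfrac12.$$

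Condition (3.4) also gives $|k(\eta+te)-k(\eta)|\ge t/2$. With $\widehat k(y):=\mathbb E[k(\eta)\mid Y_s=y]$, it follows that

$$\begin{aligned}\mathbb E_s|Sx(\xi)-Sx(\xi')|^2&=2\iint|k(\eta)-\widehat k(y)|^2p_\eta(y)\,dy\,d\mu\\&\ge\iint\big(|k(\eta)-\widehat k|^2+|k(\eta+te)-\widehat k|^2\big)\min\{p_\eta,p_{\eta+te}\}\,dy\,d\mu_t\ \ge\ \frac{t^2}{32}.\end{aligned}$$

Hence $\mathbb E_s\Delta\ge t^2/64$ for every $n$, and

$$g_\sigma\ge\frac1{256}\int_0^1\frac{ds}{s+\varepsilon^2}\ge\frac1{128}\log\frac1\varepsilon.$$

Substitution into (3.3) proves (ii). △

Our first theorem applies to set-valued operators that need not be subdifferentials. If the Gaussian sequence is total, it counts the solutions themselves.

**Theorem 3.2 (dimension-free bound on the number of solutions).** *Let $X$ be a separable Banach space, let $\rho>0$, and let $M\colon X\rightrightarrows X^*$ have closed graph and satisfy the hypomonotonicity condition*

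$$\langle v-v',x-x'\rangle\ge-\rho|Sx-Sx'|^2\quad\text{whenever }v\in M(x),\ v'\in M(x').\tag{3.5}$$

*Then for every $v_0\in X^*$ and $r>0$,*

$$\int\#\big\{Sx\,\big|\,x\in r\mathbb B,\ v_0+J\xi\in M(x)\big\}\,d\gamma(\xi)\le\exp\Big(2\rho r\int\|J\xi\|\,d\gamma(\xi)\Big).\tag{3.6}$$

**Proof.** Replacing $M$ by $2\rho(M-v_0)$ and $x_j^*$ by $2\rho x_j^*$, we may take $v_0=0$ and $\rho=\frac12$. Denote the integrand on the left by $n(\xi)$. The sets $\{n\ge i\}$ are analytic. Choose inductively Borel sets $A_1\supset A_2\supset\cdots$, with $A_i$ of full measure in $\{n\ge i\}$, and Borel mappings $x_i\colon A_i\to r\mathbb B$ such that $J\xi\in M(x_i(\xi))$ and $Sx_1(\xi),\dots,Sx_i(\xi)$ are distinct.

By (3.5), Lemma 3.1 applies to each $x_i$. Let $\eta_i$ and $\Lambda_i$ be the associated mappings. Suppose that two solution pairs $(\xi,x)$ and $(\xi',x')$ satisfy $\xi+Sx=\xi'+Sx'$. Then (3.5) gives

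$$-|Sx-Sx'|^2\ge-\tfrac12|Sx-Sx'|^2,$$

so $Sx=Sx'$ and $\xi=\xi'$. Thus the sets $\eta_i(A_i)$ are Borel and pairwise disjoint. Furthermore, $\Lambda_i\le\Lambda^*\circ\eta_i$, where

$$\Lambda^*(\eta):=\sup_{x\in r\mathbb B}\big(\langle J\eta,x\rangle-\tfrac12|Sx|^2\big).$$

Inequality (3.1) says that the image of $e^{-\Lambda_i}\mathbf 1_{A_i}\gamma$ under $\eta_i$ is dominated by $\gamma$. Therefore

$$\int n\,d\gamma=\sum_i\gamma(A_i)\le\sum_i\int_{\eta_i(A_i)}e^{\Lambda^*}d\gamma\le\int e^{\Lambda^*}d\gamma.$$

It remains to apply Proposition 2.1 to the process $\langle J\eta,x\rangle$, whose variance is $|Sx|^2$, with $x$ in a countable dense subset of $r\mathbb B$. △

The bound (3.6) is sharp. Take $X=\ell_\infty^n$ with the coordinate functionals, $\rho=\frac12$, $r=t/n$, and $M(x):=N(x;r\mathbb B)-x/2$. The left side is $(1+2\gamma\{|\xi_1|<r/2\})^n$. As $n\to\infty$ it tends to $\exp(t\sqrt{2/\pi})$, which is the right side.

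To describe the solutions of subdifferential inclusions we need an Alexandrov-type result. Let $X$ be reflexive and the Gaussian sequence total. Consider a proper l.s.c. function $\Phi$ with domain in $r\mathbb B$ such that $\Phi-\frac38|S\cdot|^2$ is convex. For each $z\in X^*$ there is a unique point $\pi(z)$ with $z\in\partial\Phi(\pi(z))$. The mapping $\pi$ has closed graph and so is Borel. Putting $\kappa:=S\pi$, we have

$$\tfrac34|\kappa(z)-\kappa(z')|^2\le\langle z-z',\pi(z)-\pi(z')\rangle.$$

Hence $\kappa$ is uniformly continuous on $X^*$, and $h\mapsto\kappa(z+Jh)$ is $\frac43$-Lipschitzian on $\ell_2$. The nonnegative convex function

$$D_z(h):=\Phi^*(z+Jh)-\Phi^*(z)-\langle\kappa(z),h\rangle,\qquad h\in\ell_2,$$

where $\Phi^*$ is the Fenchel conjugate, has gradient $\kappa(z+Jh)-\kappa(z)$.

The next proof adapts the contact-set argument of Jensen's lemma [4, Appendix].

**Lemma 3.3 (second-order differentiability along $\ell_2$).** *In this setting, for $\gamma$-almost every $\eta$ and $z=J\eta$, there is a compact self-adjoint operator $K\ge0$ on $\ell_2$ such that*

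$$\kappa(z+Jh)=\kappa(z)+Kh+o(|h|)\quad\text{as }|h|\to0.\tag{3.7}$$

**Proof.** For $\varepsilon>0$ consider the Borel sets

$$G_{m,\varepsilon}:=\big\{\eta\in W\,\big|\,D_{J\eta}(h)\le\tfrac\varepsilon2|h|^2\text{ for all }h\in Q_m\ell_2\big\}.$$

We first show that $\gamma(G_{m,\varepsilon})\to1$ as $m\to\infty$. For $\xi\in W$ put

$$\Psi(\xi):=\max_{h\in Q_m\ell_2}\big[\Phi^*(J\xi+Jh)-\tfrac\varepsilon2|h|^2\big].$$

The maximum is attained because $\Phi^*$ is Lipschitzian and $J$ is compact on $\ell_2$. If $h$ is a maximizer and $x:=\pi(J\xi+Jh)$, then $h=Q_mSx/\varepsilon$ and $\xi+h\in G_{m,\varepsilon}$. Testing $\Psi(\xi')$ with the same $h$ gives

$$\Psi(\xi')\ge\Psi(\xi)+\langle J\xi'-J\xi,x\rangle.$$

Thus any two such pairs satisfy $\langle J\xi-J\xi',x-x'\rangle\ge0$.

Fix the first $m$ coordinates of $\xi$, and select $x$ as a Borel function of almost every tail. Apply Lemma 3.1(i) to the sequence $(x_j^*)_{j>m}$ and the mapping $x/\varepsilon$. Fubini's theorem and (2.1) give

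$$\gamma(G_{m,\varepsilon})\ge\int\exp\Big(-\frac r\varepsilon\|JQ_m\xi\|-\frac{r^2}{2\varepsilon^2}\|Q_mS\|^2\Big)d\gamma\to1.$$

By the theorems of Rademacher and Fubini, almost every $\eta$ therefore has the following two properties, where $D:=D_{J\eta}$. First, for each rational $\tau\in(0,\frac12)$ there is $m$ with $\eta\in G_{m,\tau^2}$. Second, for each $m$ we have $D(a)=\frac12\langle K_ma,a\rangle+o(|a|^2)$ on $P_m\ell_2$, with a symmetric matrix $0\le K_m\le\frac43I$. Extend $K_m$ by zero on $Q_m\ell_2$.

Take such $\tau$ and $m$, and write $h=a+b$ with $a:=P_mh$. Convexity gives

$$D(h)\le(1-\tau)D\Big(\frac a{1-\tau}\Big)+\tau D\Big(\frac b\tau\Big),\qquad D((1-\tau)a)\le(1-\tau)D(h)+\tau D\Big(-\frac{1-\tau}\tau b\Big).$$

Inserting the two properties, we obtain

$$\limsup_{|h|\to0}\frac{|D(h)-\frac12\langle K_mh,h\rangle|}{|h|^2}\le2\tau.$$

As $\tau\downarrow0$, the corresponding finite-rank operators $K_m$ are therefore Cauchy in norm. Their limit $K$ satisfies $D(h)=\frac12\langle Kh,h\rangle+o(|h|^2)$.

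Finally, apply $\langle\nabla D(h),u\rangle\le D(h+u)-D(h)$ with $|u|=\tau|h|$. This gives $|\nabla D(h)-Kh|\le\tau|h|+o(|h|)$ for each $\tau$, which is (3.7). △

We can now prove the main result of this section. Denote by

$$C(v):=\{x\in X\mid v\in\widehat\partial\varphi(x)\}$$

the set of stationary points of $\varphi_v:=\varphi-\langle v,\cdot\rangle$.

**Theorem 3.4 (Sard theorem for Fréchet subgradients).** *Let $X$ be separable and reflexive, and let the Gaussian sequence be total. Let $\varphi$ be proper and l.s.c. with bounded domain, and let $\varphi+\frac\rho2|S\cdot|^2$ be convex for some $\rho>0$. Then there is an analytic set $\mathcal N\subset X^*$ with*

$$\gamma\{\xi\mid v_0+J\xi\in\mathcal N\}=0\quad\text{for all }v_0\in X^*,$$

*hence Haar null, such that every $v\notin\mathcal N$ has the following properties.*

(i) *The set $C(v)=\{\bar x_1,\dots,\bar x_p\}$ is finite, and $p$ is odd.*

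(ii) *For all $v'$ near $v$, the set $C(v')$ splits into nonempty sets $C_1(v'),\dots,C_p(v')$ such that $\sup_{x\in C_i(v')}|S(x-\bar x_i)|\to0$ as $v'\to v$. There are compact self-adjoint operators $G_i$ on $\ell_2$ with*

$$\sup_{x\in C_i(v+Ju)}|S(x-\bar x_i)-G_iu|=o(|u|)\quad\text{as }|u|\to0.$$

(iii) *Each $\bar x_i$ is nondegenerate in the sense that*

$$\liminf_{0<|S(x-\bar x_i)|\to0}\frac{\varphi_v(x)-\varphi_v(\bar x_i)}{|S(x-\bar x_i)|^2}\ne0.\tag{3.8}$$

**Proof.** Multiplying $\varphi$ and all $x_j^*$ by $4\rho$, we may assume that $\rho=\frac14$. Then Lemma 3.3 applies to $\Phi:=\varphi+\frac12|S\cdot|^2$, and $\widehat\partial\varphi=\partial\Phi-JS$.

Call $z\in X^*$ *regular* if (3.7) holds with a compact self-adjoint $K\ge0$ for which $I-K$ is invertible. The regular points form a Borel set, since $\kappa$ is continuous and the space of compact operators on $\ell_2$ is separable. Define the analytic set

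$$\mathcal N:=\{z-J\kappa(z)\mid z\text{ is not regular}\}.$$

To show that $\mathcal N$ is negligible, we may take $v_0=0$, because replacing $\varphi$ by $\varphi_{v_0}$ translates $\mathcal N$. Put

$$k(\eta):=\kappa(J\eta),\qquad R:=I-k,\qquad E:=\{\eta\in W\mid J\eta\text{ is not regular}\}.$$

Then $\{\xi\in W\mid J\xi\in\mathcal N\}=R(E)$. Choose a Borel right inverse $\eta\colon A\to E$ of $R$ on a Borel set $A$ of full measure in $R(E)$, and put $x(\xi):=\pi(J\eta(\xi))$. We have $\eta(\xi)=\xi+Sx(\xi)$ and $J\xi\in\widehat\partial\varphi(x(\xi))$. Since $\rho=\frac14$, the lower bound on $\Delta$ in Lemma 3.1(ii) holds.

By Lemma 3.3, (3.7) holds at $z=J\eta$ for all $\eta\in E$ outside a Borel null set $E_0$. At these points $I-K$ has a nontrivial kernel by the Fredholm alternative. Fix $\varepsilon\in(0,\frac12)$ and a dense sequence $(e_i)$ in the unit sphere of $\ell_2$. Partition $E\setminus E_0$ into Borel sets $E_i$ on which $|(I-K)e_i|<\varepsilon$. Part (i) of Lemma 3.1 for $E_0$ and part (ii) for the other sets yield

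$$\int_Ae^{-\Lambda}d\gamma\le\varepsilon^{1/128}\sum_{i\ge1}\gamma(E_i)\le\varepsilon^{1/128}.$$

Since $\varepsilon$ is arbitrary, $\gamma(A)=0$.

Now fix $v\notin\mathcal N$. For any $v'$, the operator $S$ maps $C(v')$ bijectively onto the zeros of

$$\Gamma_{v'}(y):=y-\kappa(v'+Jy),\qquad y\in\ell_2.$$

The range of $\kappa$ is relatively compact. Hence the zero set of $\Gamma_v$ is compact, and its Leray–Schauder degree on large balls is $1$; see [5, Section 8].

If $\bar y$ is a zero of $\Gamma_v$, then $z:=v+J\bar y$ is regular. So $\Gamma_v$ has the invertible Fréchet derivative $I-K$ at $\bar y$, and $\bar y$ is an isolated zero of index $\pm1$. The indices sum to $1$, which proves (i).

Being a perturbation of the identity by a continuous mapping with relatively compact range, $\Gamma_v$ is bounded away from zero outside any neighborhood of its zeros. Also $\Gamma_{v'}\to\Gamma_v$ uniformly as $v'\to v$. Stability of the degree gives the splitting and the convergence in (ii). A zero $y$ of $\Gamma_{v+Ju}$ near $\bar y$ satisfies

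$$y-\bar y=K(u+y-\bar y)+o(|u|+|y-\bar y|).$$

This yields the expansion in (ii) with $G_i=(I-K)^{-1}K$.

To verify (iii), take $z:=v+JS\bar x_i$ and $d:=S(x-\bar x_i)$. Fenchel's inequality gives

$$\varphi_v(x)-\varphi_v(\bar x_i)\ge\langle h,d\rangle-\tfrac12|d|^2-D_z(h)\quad\text{for all }h\in\ell_2,$$

with equality when $x=\pi(z+Jh)$. By (3.7), $D_z(h)=\frac12\langle Kh,h\rangle+o(|h|^2)$.

If $\|K\|<1$, the choice $h=d$ shows that the lower limit in (3.8) is positive. Otherwise $Ke=\lambda e$ for a unit vector $e$ and some $\lambda>1$. For $h=te$ and $x=\pi(z+Jh)$ we then get $d=\lambda te+o(t)$ and

$$\varphi_v(x)-\varphi_v(\bar x_i)=\tfrac12\lambda(1-\lambda)t^2+o(t^2).$$

In this case the lower limit is negative. △

We next show that the Gaussian condition cannot be relaxed in Hilbert spaces.

**Lemma 3.5 (a set that is not Haar null).** *Let $B\ge0$ be a bounded self-adjoint operator on a separable Hilbert space that is not of trace class. Then there are an orthonormal sequence $(e_j)$ with $\langle Be_i,e_j\rangle=b_j\delta_{ij}$, $b_j>0$, and a positive sequence $(c_j)\in\ell_2$ such that the set*

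$$\mathcal E:=\big\{v\,\big|\,|\langle v,e_j\rangle|<b_jc_j\text{ for infinitely many }j\big\}$$

*is not Haar null.*

**Proof.** We first choose $(e_j)$ with $\sum b_j=\infty$. If $B$ is compact, take its eigenvectors with positive eigenvalues. Otherwise there is $c>0$ such that every closed subspace of finite codimension contains a unit vector $e$ with $\langle Be,e\rangle\ge c$. Choose such vectors inductively, with $e_j$ orthogonal to $e_i$ and $Be_i$ for $i<j$.

Since $(b_j^{2/3})\notin\ell_{3/2}$, duality with $\ell_3$ provides a positive $(c_j)\in\ell_2$ such that $t_j:=b_jc_j$ satisfies $\sum t_j^{2/3}=\infty$.

Given a Borel probability measure $\mu$, we must find a translate of $\mathcal E$ of positive measure. After restriction to a ball, we may assume that $\mu$ has bounded support. Put

$$v_j:=\langle v,e_j\rangle,\qquad\beta_j^2:=2^{-j}+\int v_j^2\,d\mu,\qquad p_j:=\min\{1,t_j/\beta_j\}.$$

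Then $\sum\beta_j^2<\infty$. Hölder's inequality $\sum t_j^{2/3}\le(\sum t_j/\beta_j)^{2/3}(\sum\beta_j^2)^{1/3}$ shows that $\sum p_j=\infty$.

Each event $\{|v_j|\le2\beta_j\}$ has $\mu$-measure at least $\frac34$. Hence the series $\sum p_j\mathbf 1_{\{|v_j|\le2\beta_j\}}$ diverges on a set of measure at least $\frac34$. Otherwise it would be bounded on a set of measure greater than $\frac14$, and integration over that set would give $\sum p_j<\infty$.

Let $u:=\sum u_je_j$, where the $u_j$ are independent and uniform on $[-3\beta_j,3\beta_j]$. If $|v_j|\le2\beta_j$, then $|v_j+u_j|<t_j$ with probability at least $p_j/3$. By the second Borel–Cantelli lemma, $v+u\in\mathcal E$ almost surely for every $v$ in the divergence set. Fubini's theorem gives $u$ with $\mu(\mathcal E-u)>0$. △

**Theorem 3.6 (trace-class characterization).** *For a bounded self-adjoint operator $B\ge0$ on a separable Hilbert space, the following are equivalent:*

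(a) *$B$ is of trace class.*

(b) *Whenever $\varphi$ is proper and l.s.c. with bounded domain and $\varphi+\frac12\langle B\cdot,\cdot\rangle$ is convex, $\varphi_v$ has finitely many stationary points for all $v$ outside a Haar null set.*

(c) *The same holds with local minimizers in place of stationary points.*

**Proof.** Theorem 3.4 gives (a)⇒(b), and local minimizers are stationary, so (b)⇒(c).

If (a) fails, use Lemma 3.5 and let $\varphi$ be $-\frac12\langle Bx,x\rangle$ plus the indicator function of the compact convex set $\{\sum x_je_j\mid|x_j|\le c_j\}$. On this set, $\varphi_v$ is the sum of the functions $-\frac12b_jx_j^2-v_jx_j$ on $[-c_j,c_j]$. Each attains its minimum at an endpoint, and both endpoints are local minimizers when $|v_j|<b_jc_j$.

Start with a global minimizer and switch one such coordinate to the other endpoint. The result is a local minimizer. Thus there are infinitely many of them for every $v\in\mathcal E$. △

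## 4 Generic Properties in Nondifferentiable Difference Programming

We return to (1.2). Throughout this section $X$ and $Y$ are separable Hilbert spaces, $\varphi_1$ is l.s.c. and convex, $\Omega$ is closed and convex, and $\vartheta:=\varphi_1+\delta(\cdot;\Omega)$ is proper. The function $\varphi_2\colon Y\to\mathbb R$ is convex and Lipschitzian with modulus $L$. Write $F(x):=\vartheta(x)-\varphi_2(Tx+w)$.

We call $(x,q)$ a *critical pair*, and $x$ a *critical point*, if

$$q\in\partial\varphi_2(Tx+w)\quad\text{and}\quad T^*q\in\partial\vartheta(x).\tag{4.1}$$

Every point satisfying (1.3) is critical. The *DC algorithm* generates sequences by

$$q_i\in\partial\varphi_2(Tx_i+w),\qquad T^*q_i\in\partial\vartheta(x_{i+1}).\tag{4.2}$$

The function $F$ usually does not satisfy the assumptions of Theorem 3.4. When $\vartheta$ is strongly convex and $T$ is Hilbert–Schmidt, however, its Toland dual [18] does.

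**Theorem 4.1 (generic finiteness, stability, and linear convergence).** *Assume that $\vartheta-\frac\alpha2\|\cdot\|^2$ is convex for some $\alpha>0$ and that $T$ is a Hilbert–Schmidt operator.*

(i) *If $w$ is Gaussian with any mean and with covariance $\sigma^2TT^*$, $\sigma>0$, then the expected number of critical points is at most*

$$\exp\Big(\frac{2L\|T\|_{\mathrm{HS}}}{\alpha\sigma}\Big).$$

(ii) *For all $w$ outside a Haar null subset of $Y$, the following assertions hold.*

- (a) *The number of critical pairs is finite and odd. The set of critical points, as a function of the parameter, is continuous at $w$ in the Hausdorff distance.*
- (b) *The set $\partial\varphi_2(T\bar x+w)$ is a singleton whenever $\bar x$ satisfies (1.3). At every local minimizer $\bar x$ there is $c>0$ such that $F(x)\ge F(\bar x)+c\|x-\bar x\|^2$ for all $x$ near $\bar x$.*
- (c) *Every sequence $(x_i)$ generated by (4.2) converges R-linearly in norm to a critical point.*

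**Proof.** The gradient of $\vartheta^*$ is Lipschitzian with modulus $1/\alpha$. Put

$$x_q:=\nabla\vartheta^*(T^*q),\qquad\chi(q):=\varphi_2^*(q)-\vartheta^*(T^*q).$$

The function $\chi$ is proper and l.s.c., its domain lies in $L\mathbb B$, and $\chi+\frac1{2\alpha}\|T^*\cdot\|^2$ is convex. Since $\widehat\partial\chi(q)=\partial\varphi_2^*(q)-Tx_q$, the critical pairs are exactly the pairs $(x_q,q)$ with $w\in\widehat\partial\chi(q)$.

Let $(e_j)$ be an orthonormal basis of $X$. The sequence $(\sigma Te_j)$ is Gaussian, and for it $|Sq|=\sigma\|T^*q\|$ and $\mathbb E\|J\xi\|\le\sigma\|T\|_{\mathrm{HS}}$. As $Sq$ determines $x_q$, Theorem 3.2 with $\rho=1/(\alpha\sigma^2)$ proves (i).

For (ii), enlarge $(Te_j)$ to a total Gaussian sequence. Then

$$\alpha\|x_q-x_{q'}\|\le\|T^*(q-q')\|\le|S(q-q')|,\tag{4.3}$$

and each vector $Td$ equals $Ju$ for some $u$ with $|u|=\|d\|$. Apply Theorem 3.4 to $\chi$ and fix $w\notin\mathcal N$. Assertion (a) follows from parts (i) and (ii) of that theorem and (4.3).

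If $\bar x$ satisfies (1.3), then every element of $\partial\varphi_2(T\bar x+w)$ forms a critical pair with $\bar x$. This nonempty convex set is therefore finite, and so equals some $\{\bar q\}$. Introduce

$$\mathcal L(x,q):=\vartheta(x)+\varphi_2^*(q)-\langle q,Tx+w\rangle.$$

We have $F(x)\le\mathcal L(x,q)$, with equality for $q\in\partial\varphi_2(Tx+w)$. With $\chi_w:=\chi-\langle w,\cdot\rangle$, we also have

$$\mathcal L(x_q,q)=\chi_w(q),\qquad\mathcal L(x,q)\ge\chi_w(q)+\tfrac\alpha2\|x-x_q\|^2.\tag{4.4}$$

In particular, $F(\bar x)=\chi_w(\bar q)$.

Let $\bar x$ be a local minimizer. Since $F(x_q)\le\chi_w(q)$, it follows from (4.3) that the lower limit (3.8) for $\chi_w$ at $\bar q$ is nonnegative, hence positive. As $x\to\bar x$, any $q\in\partial\varphi_2(Tx+w)$ tends weakly to $\bar q$, and so $Sq\to S\bar q$. Thus, for some $c'>0$ and all $x$ near $\bar x$,

$$F(x)\ge F(\bar x)+c'|S(q-\bar q)|^2+\tfrac\alpha2\|x-x_q\|^2.$$

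Together with (4.3), this proves (b).

For (c) we follow the error-bound scheme of Luo and Tseng [13]. Put $d_i:=x_i-x_{i+1}$ and note that $x_{i+1}=x_{q_i}$. By (4.4),

$$F(x_i)-F(x_{i+1})\ge\tfrac\alpha2\|d_i\|^2\quad\text{for }i\ge1.\tag{4.5}$$

Since $F$ is bounded below, $d_i\to0$. Moreover, (4.2) gives $w+Td_i\in\widehat\partial\chi(q_i)$. By Theorem 3.4(ii) and (4.3), there is a constant $C$ such that, for each large $i$, some critical pair $(\bar x_i,\bar q_i)$ satisfies

$$\alpha\|x_{i+1}-\bar x_i\|\le\|T^*(q_i-\bar q_i)\|\le C\|d_i\|.\tag{4.6}$$

There are finitely many critical points and $d_i\to0$. Hence $\bar x_i$ eventually equals a fixed point $\bar x$, and $x_i\to\bar x$.

The numbers $\varepsilon_i:=F(x_i)-F(\bar x)$ are nonnegative by (4.5) and lower semicontinuity. The subgradient inequalities for $\vartheta$ at $x_{i+1}$ and for $\varphi_2$ at $T\bar x+w$, followed by (4.6) and (4.5), give

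$$\varepsilon_{i+1}\le\langle T^*(q_i-\bar q_i),x_{i+1}-\bar x\rangle\le\frac{C^2}\alpha\|d_i\|^2\le\frac{2C^2}{\alpha^2}(\varepsilon_i-\varepsilon_{i+1}).$$

So $\varepsilon_i$ decays geometrically. By (4.5) and (4.6), the same is true of $\|x_i-\bar x\|$. △

Neither the assumption on $T$ nor the notion of a negligible set can be replaced by its counterpart from the smooth theory.

**Theorem 4.2 (necessity of the Hilbert–Schmidt condition).** *Let $\varphi_1=\frac12\|\cdot\|^2$ and $\Omega=X$, and let $T$ be bounded.*

(i) *If $T$ is not Hilbert–Schmidt, there is a convex Lipschitzian $\varphi_2$ such that the set of $w$ for which (1.2) has infinitely many local minimizers is not Haar null.*

(ii) *If $T$ has infinite rank, there is a convex Lipschitzian $\varphi_2$ for which this set is residual.*

**Proof.** For (i), apply Lemma 3.5 to $B:=TT^*$ and put

$$\varphi_2(y):=\sum_jc_j|\langle y,e_j\rangle|.$$

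The vectors $T^*e_j/\sqrt{b_j}$ are orthonormal. Let $x_j$ be the corresponding coordinates of $x$, let $x^\perp$ be its component orthogonal to these vectors, and put $w_j:=\langle w,e_j\rangle$. Then

$$F(x)=\tfrac12\|x^\perp\|^2+\sum_j\Big(\tfrac12x_j^2-c_j\big|\sqrt{b_j}\,x_j+w_j\big|\Big).$$

The $j$th summand attains its minimum at one of the points $\pm c_j\sqrt{b_j}$, and these values are square summable. Both points are local minimizers of the summand if $|w_j|<b_jc_j$. Switching one coordinate of a global minimizer, as in Theorem 3.6, we obtain infinitely many local minimizers for each $w\in\mathcal E$.

The set $\mathcal E$ is a dense $G_\delta$ for any positive $b_j$ and $c_j$. This proves (ii) when $T$ is not Hilbert–Schmidt. In the remaining case, use the same construction with eigenvectors of $TT^*$ for positive eigenvalues and with $c_j:=2^{-j}$. △

For example, let $T$ be the solution operator of the Dirichlet problem for the Laplacian, acting on $L^2$ of a bounded domain in $\mathbb R^d$. By Weyl's law its eigenvalues are of order $j^{-2/d}$. Thus Theorem 4.1 applies to the corresponding control problems when $d\le3$, while Theorem 4.2(i) applies when $d\ge4$.

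Our last result allows operator constraints $f(x)\in\Theta$ and does not require strong convexity. We add the term $-\langle v,x\rangle$ to the cost in (1.2). When $\Theta$ is convex, the necessary condition of [15, Theorem 4.5(ii)] implies that some $q$ and $\lambda$ satisfy

$$q\in\partial\varphi_2(Tx+w),\qquad\lambda\in N(f(x);\Theta),\qquad v+T^*q\in\partial\vartheta(x)+\nabla f(x)^*\lambda.\tag{4.7}$$

**Theorem 4.3 (generic finiteness under operator constraints).** *Let $T$ be of trace class, let $\Theta$ be a closed convex subset of a Banach space $Z$, and let $f\colon X\to Z$ be Fréchet differentiable. Assume that, for some $c\ge0$,*

$$\|f(x')-f(x)-\nabla f(x)(x'-x)\|\le c\|T(x'-x)\|^2\quad\text{for all }x,x'\in X.$$

*Then for all $(v,w)$ outside a Haar null subset of $X\times Y$ and for every $r>0$, only finitely many pairs $(x,q)$ with $\|x\|\le r$ satisfy (4.7) with some $\|\lambda\|\le r$.*

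**Proof.** For $r\in\mathbb N$ define

$$M_r(x,q):=\Big(\partial\vartheta(x)+\nabla f(x)^*\big[N(f(x);\Theta)\cap r\mathbb B\big]-T^*q\Big)\times\big(\partial\varphi_2^*(q)-Tx\big).$$

System (4.7) with $\|\lambda\|\le r$ means that $(v,w)\in M_r(x,q)$, and then $\|q\|\le L$. If $\lambda\in N(f(x);\Theta)\cap r\mathbb B$ and $f(x')\in\Theta$, we have

$$\langle\nabla f(x)^*\lambda,x'-x\rangle\le cr\|T(x'-x)\|^2.$$

Put $|T|:=(T^*T)^{1/2}$ and $|T^*|:=(TT^*)^{1/2}$. The singular value decomposition gives

$$\|Tx\|^2\le\|T\|\langle|T|x,x\rangle,\qquad2\langle q,Tx\rangle\le\langle|T|x,x\rangle+\langle|T^*|q,q\rangle.$$

Choose a total Gaussian sequence in $X\times Y$ for which $|S(x,q)|^2$ dominates the last quadratic form. By monotonicity of convex subdifferentials, $M_r$ satisfies (3.5) with $\rho=1+2cr\|T\|$. So does the operator whose graph is the closure of the graph of $M_r$.

By Theorem 3.2, the analytic set of parameters for which this operator has infinitely many solutions in the ball of radius $r+L$ is Haar null. Taking the union over $r\in\mathbb N$ completes the proof. △

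**Remark 4.4 (remaining gap without strong convexity).** Theorem 4.3 perturbs both $v$ and $w$ and assumes that $T$ is of trace class. We do not know whether the Hilbert–Schmidt condition suffices there.
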